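# THE WORST CASE OF THE ADAPTIVE SIMPLICIAL BISECTION IN DECOUPLING BRANCH-AND-BOUND ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muu and Quy solve a consumer problem by bisecting the edge between the two price vertices chosen by a decoupling relaxation. We ask how many such bisections can be needed. If the optimal pair of vertices is chosen arbitrarily, the algorithm need not converge. We repair it by joining a cheapest and a dearest vertex, and extend this rule to any number of convex-concave constraints with bounded supergradients. On a simplex with $m$ vertices, the rule meets a tolerance $\varepsilon\le 1/2$ on the normalized constraints at depth at most $\exp(O(\sqrt m\,\ln^{3/2}m))\log(1/\varepsilon)$. Conversely, for $m\ge96$ and each $\varepsilon\le1/4$, a linear program with two additional bilinear constraints, of a form slightly more general than the consumer problem, forces depth $2^{\Omega(\sqrt m)}\log(1/\varepsilon)$ and $(1/\varepsilon)^{2^{\Omega(\sqrt m)}}$ bisections, however ties are broken. The worst-case number of bisections is therefore $(1/\varepsilon)^{\exp(m^{1/2+o(1)})}$.

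**Keywords.** Adaptive simplicial bisection; Bilinear constraint; Branch-and-bound; Decoupling relaxation; Worst-case complexity.

## 1. Introduction and the problem setting

A simplicial branch-and-bound algorithm must decide which edge to bisect. The longest edge is a safe choice, but it ignores the data. An adaptive rule chooses the edge that is responsible for the error of the current relaxation. Such rules arise naturally with the decoupling relaxation for convex-concave programs (see Muu and Oettli [8], and Horst, Muu and Nast [4]).

Let $S=\{p\in\mathbb R^m_+:\sum_jp_j=1\}$, $m\ge2$, and let $V(\Delta)$ be the vertex set of a simplex $\Delta$. Muu and Quy [9] consider the consumer problem

$$\min f(x,y)\quad\text{s.t.}\quad (x,y)\in Z,\ \ p\in S,\ \ L\le\langle c,x\rangle+\langle p,y\rangle\le M,\tag{ECP}$$

with $f$ and $Z$ convex. On a subsimplex $\Delta$, their Algorithm 3.5 lets the upper constraint use one vertex $u$ and the lower constraint another vertex $v$. It then bisects the edge $[u,v]$ given by an optimal pair. On their random problems it needs at most 38 iterations on average for $m\le50$. In this paper we determine how large a tree this way of branching can generate.

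We work with the more general problem

$$f_*:=\min f(z)\quad\text{s.t.}\quad z\in Z,\ \ p\in S,\ \ h_i(z,p)\le0,\ \ i=1,\dots,l.\tag{P}$$

Here $Z$ is compact and convex, $f$ is continuous and convex, and each $h_i$ is continuous, convex in $z$ and concave in $p$. We assume throughout:

**(A)** At every $p\in S$, each $h_i(z,\cdot)$ has a supergradient $g$ with $\max_jg_j-\min_jg_j\le1$.

For bounded supergradients this is a choice of units. In (ECP) one takes $g=\pm y$.

Convergence of simplicial algorithms is usually derived from exhaustiveness of the subdivision, or from a weak form of it (Tuy [10]). Dickinson [3] refuted several plausible statements about exhaustiveness. The $\omega$-subdivision and its variants need separate convergence proofs (Locatelli and Raber [7], Kuno and Ishihama [6]), which do not cover the edges considered here. A branch of the tree is also an averaging process. Chazelle [2] bounds such processes when the interaction is mutual, whereas here only one end of the edge moves. To our knowledge, no bound on the depth was known for the present rule.

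Section 2 shows that the convergence statement in [9] needs a condition on the pair $(u,v)$, and describes the resulting rule. Section 3 proves that this rule converges linearly along every branch, without exhaustiveness. Section 4 shows that the dependence on the dimension in that bound is essentially exact: the worst-case depth is $\exp(m^{1/2+o(1)})\log(1/\varepsilon)$. The tree can even be doubly exponential in $\sqrt m$.

## 2. An extremal bisection B-B algorithm

Lemma 3.4 of [9] asserts that, along a nested sequence, the lengths of the bisected edges tend to zero. The following example shows that this is not so.

**Example 2.1.** In (ECP), omit $x$, fix $y=(0,9,3)$, and take $L=4$, $M=5$. Call $\langle p,y\rangle$ the cost of $p$. Let $\Delta^k=\operatorname{conv}\{e_1,e_2,q^k\}$ with $q^0=e_3$. For even $k$ take $(u^k,v^k)=(q^k,e_2)$, and for odd $k$ take $(u^k,v^k)=(e_1,q^k)$. Let $q^{k+1}=(u^k+v^k)/2$.

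The costs of the $q^k$ are $3,6,3,6,\dots$, so every pair is optimal for the relaxation. All finite lower bounds are equal, so the algorithm may select $\Delta^k$ at iteration $k$. No vertex is ever feasible, and $\langle v^k-u^k,y\rangle=6$ for all $k$. Every cluster point of $\{u^k\}$ has cost $0$ or $3$ and is infeasible, although $(1/2,1/2,0)$ is feasible. Hence Theorem 3.7 of [9] also fails when ties are broken in this way.

The remedy is to use extreme vertices.

**Bounding by decoupling.** For a subsimplex $\Delta$ put

$$\beta(\Delta):=\min\{f(z):z\in Z,\ u_i\in V(\Delta),\ h_i(z,u_i)\le0,\ i=1,\dots,l\},$$

with $\min\emptyset=+\infty$. By concavity, this is a lower bound for (P) restricted to $\Delta$. Let $z^\Delta$ attain it.

**An extremal bisection (Rule E).** For each $i$, let $u_i\in V(\Delta)$ minimize $h_i(z^\Delta,\cdot)$. Let $g_i$ be a supergradient at $u_i$ as in (A), and let $v_i\in V(\Delta)$ maximize $\langle g_i,\cdot\rangle$. Put

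$$\gamma(\Delta):=\max_i\langle g_i,v_i-u_i\rangle,$$

and bisect at its midpoint an edge $[u_i,v_i]$ attaining this maximum.

For (ECP) this edge joins a cheapest and a dearest vertex for the current $y$. Such a pair is optimal for the relaxation, so in this case Rule E is a way of breaking ties in the rule of [9].

**Lemma 2.2.** *The vertex $u_i$ minimizes $\langle g_i,\cdot\rangle$ over $\Delta$, and $h_i(z^\Delta,p)\le\gamma(\Delta)$ for all $p\in\Delta$.*

*Proof.* For $p\in\Delta$ we have $h_i(z^\Delta,u_i)\le h_i(z^\Delta,p)\le h_i(z^\Delta,u_i)+\langle g_i,p-u_i\rangle$. Moreover $h_i(z^\Delta,u_i)\le0$. □

**Algorithm 2.3.** *Initial step.* Choose $\varepsilon\ge0$ and set $\Sigma_0:=\{S\}$.

*Iteration $k$ $(k=0,1,\dots)$.*

*Step 1.* Select $\Delta^k\in\Sigma_k$ with the least lower bound $\beta_k$. If $\beta_k=+\infty$, terminate: (P) is infeasible.

*Step 2.* Let $z^k:=z^{\Delta^k}$ and take any $p^k\in\Delta^k$. If $\gamma(\Delta^k)\le\varepsilon$, terminate with $(z^k,p^k)$.

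*Step 3.* Obtain $\Sigma_{k+1}$ by replacing $\Delta^k$ with the two halves given by Rule E.

By Lemma 2.2, a point returned in Step 2 satisfies $f(z^k)\le f_*$ and $h_i(z^k,p^k)\le\varepsilon$ for all $i$. We call it an *$\varepsilon$-solution*.

## 3. An upper bound for the depth

An *extremal chain* of length $T$ is a sequence of simplices $\Delta_0\supset\dots\supset\Delta_T$, each with $m$ vertices, together with affine functions $\ell_t$ and vertices $u_t,v_t$ of $\Delta_t$ ($0\le t<T$). We require

$$\ell_t(\Delta_t)=[0,1],\qquad \ell_t(u_t)=0,\qquad \ell_t(v_t)=1,$$

and that $\Delta_{t+1}$ arises by replacing $u_t$ with $w_t=(u_t+v_t)/2$. The chain has *excess at most $\delta$* if $\ell_t(\Delta_0)\subset[-\delta,1+\delta]$ for all $t$. Let $H(\delta)$ be the supremum of the lengths of such chains. We shall show that a long chain contains a piece with much smaller excess, and that chains of very small excess are short.

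Fix a chain. The vertices of its simplices are called *points*, and those of $\Delta_0$ are *initial*. The *parents* of $w_t$ are its *predecessor* $u_t$ and its *target* $v_t$. A replaced vertex lies outside all later simplices. Let $b(x)$ be the first $t$ with $x\in V(\Delta_t)$, and let $d(x)\le\infty$ be the first $t$ with $x\notin\Delta_t$. For a parent $x'$ of $x$ we have $b(x')<b(x)\le d(x')$.

A *path* is a sequence of points, each a parent of the one before. The *walk* from $x$ is the random path that chooses each parent with probability $1/2$ until it reaches an initial point. It is a martingale, so $x$ is the mean of the point at which the walk is stopped.

**Lemma 3.1.** *If the excess is at most $\delta$, every walk has expected length at most $2(1+2\delta)^2\ln m$.*

*Proof.* Regard points as probability vectors, using barycentric coordinates in $\Delta_0$. Then $1=\ell_t(v_t)-\ell_t(u_t)\le(1+2\delta)\|u_t-v_t\|_1/2$. By Pinsker's inequality, the entropy of $w_t$ exceeds the mean entropy of its parents by at least
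$$\|u_t-v_t\|_1^2/8\ge\frac1{2(1+2\delta)^2}.$$
Initial points have entropy $0$, and every point has entropy at most $\ln m$. □

Put $\mu:=\lfloor\log_2m\rfloor+1$, so that $2^\mu>m$.

**Lemma 3.2.** *Let the excess be at most $2^{-k}$, where $k\ge2\mu$ is an integer. Then the paths of length at most $k-\mu$ from a given point form a binary tree with at most $m$ leaves, and hence with fewer than $2m$ nodes. Consequently $H(2^{-2m})<m^2$.*

*Proof.* First, two distinct paths of length at most $k$ from the same point have distinct ends. Otherwise they separate at some $w_t$, and a point $x$ is reached from both $u_t$ and $v_t$ in fewer than $k$ steps. Then $u_t=2^{-a}x+(1-2^{-a})x'$ with $a<k$ and $x'\in\Delta_0$. Since $\ell_t(u_t)=0$, we get $\ell_t(x)\le(2^a-1)2^{-k}<1/2$. The same argument for $v_t$ gives $\ell_t(x)>1/2$, a contradiction.

Next, every point reaches an initial point in fewer than $\mu$ steps. Otherwise take a counterexample with least $b$. It has $2^\mu$ paths of length $\mu$, and each extends to an initial point in fewer than $\mu$ further steps. This gives $2^\mu>m$ distinct initial points, which is impossible.

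Thus the leaves of the tree extend to distinct paths of length at most $k$ ending at initial points. So there are at most $m$ leaves. Every other node has two children, so there are fewer than $2m$ nodes.

If $k=2m$, then $k-\mu\ge m$, and a path of length $m$ would give $m+1$ leaves. Hence no point has $m$ successive predecessors, and $T\le m(m-1)$. □

Put $Q:=2m(m+1)+1$.

**Lemma 3.3.** *(i) For $\delta>0$ and $\nu=\lceil4(1+2\delta)^2\ln m\rceil$,*
$$H(\delta)+1\le Q^{\nu+2}\,\big(H(\delta/2)+1\big).$$
*(ii) For integers $8\mu\le k\le2m$ and $\nu=\lceil8m/k\rceil$,*
$$H(2^{-k})+1\le Q^{\nu+2}\,\big(H(2^{-\lceil5k/4\rceil})+1\big).$$

*Proof.* In (ii) write $\delta=2^{-k}$. Let $\tau\ge1$ be an integer, and consider a chain of excess at most $\delta$ and length $T\ge2Q^{\nu+1}\tau$. It suffices to find a piece of length $\tau$ having the smaller excess.

*Choice of the piece.* For a point $x$ with $d(x)\le T$, let $b^*(x)$ be the value of $b$ at its $m$-th predecessor, or $0$ if there is none. Thus $b^*(x)>0$ exactly when $x$ has more than $m$ successive predecessors.

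The number $d(x)-b^*(x)$ is the sum of the lifetimes $d-b$ of $x$ and of at most $m$ predecessors. Each lifetime is counted for at most $m+1$ points, and the finite lifetimes sum to at most $mT$. Hence
$$\sum_x\big(d(x)-b^*(x)\big)\le m(m+1)T.$$
Call an integer $s$ bad for $x$ if $1\le s-d(x)+1<(d(x)-b^*(x))/(Q-1)$. At most $T/2$ integers are bad for some $x$. Fix $s\in[T/2,T]$ that is bad for none.

For $d(x)\le s$, put $\alpha(x):=s-d(x)+1$. Then $s-b^*(x)+1\le Q\alpha(x)$. This has two consequences for points outside $\Delta_s$.

- (a) If $x'$ is a parent of $x$, or of one of its first $m$ predecessors, then $\alpha(x')\le Q\alpha(x)$. Indeed, $d(x')\ge b^*(x)$.
- (b) If $\alpha(x)\le Q^\nu\tau$, then $x$ has more than $m$ successive predecessors. Indeed, $b^*(x)\ge s+1-Q^{\nu+1}\tau\ge1$.

We take the piece $\Delta_{s-\tau}\supset\dots\supset\Delta_s$. Call a path *lost* if it starts at a vertex of $\Delta_{s-\tau}$, ends at an initial point, and avoids $\Delta_s$. Its first point has $\alpha\le\tau$. Let $q$ be the largest probability that the walk from a vertex of $\Delta_{s-\tau}$ is lost.

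Stop the walk when it enters $\Delta_s$ or reaches an initial point. Each $\ell_t$ with $t<s$ maps $\Delta_s$ into $[0,1]$. Therefore the piece has excess at most $q\delta$.

(i) By (a) and (b), a lost path has length greater than $\nu$. Lemma 3.1 and Markov's inequality give $q\le1/2$.

(ii) Put $a:=\lfloor(k-\mu)/2\rfloor$. Then $a\le m$ and $a-\mu\ge k/4$. Suppose that a lost path has length at most $a$. Cut it into maximal runs of predecessor steps, and let $x_0,x_1,\dots$ be the first points of the runs.

By (a), $\alpha(x_j)\le Q^j\tau$. By (b), for $j\le\nu$ the point $x_j$ has more than $m$ successive predecessors, so its run does not end at an initial point. In particular $x_0,\dots,x_\nu$ exist.

For $0\le j\le\nu$ and $0\le i\le a$, follow the path to $x_j$ and then take $i$ predecessor steps. This gives $(\nu+1)(a+1)>2m$ distinct paths of length at most $2a\le k-\mu$, contrary to Lemma 3.2.

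So every lost path is longer than $a$. By Lemma 3.2 at most $m$ paths of length $a$ leave a given point. Thus $q\le m2^{-a}\le2^{-(a-\mu)}$, and the integer $a-\mu$ is at least $\lceil k/4\rceil$. □

It remains to handle large excess. For this we combine the tensor power device of Barvinok [1] with a determinant potential of the kind used by Woodruff and Yasuda [11].

**Lemma 3.4.** *Let $1\le r\le m$ be an integer, $N=\binom{m+r-1}{r}$ and $D=6\sqrt{m/r}$. For $B\ge1$,*
$$H(B)\le\big(1+rN\log_2(2m(1+B)^2)\big)\,H(D).$$

*Proof.* Take a chain of excess at most $B$, and use barycentric coordinates in $\Delta_0$. Then $\ell_t=\langle y_t,\cdot\rangle$ with $\|y_t\|_2^2\le m(1+B)^2$.

Let $t_0=0$, and let $t_i$ be the first $t>t_{i-1}$ with $\ell_t(\Delta_{t_{i-1}})\not\subset[-D,1+D]$. If $t_I$ is the last such index, the chain splits into $I+1$ pieces of excess at most $D$. Put $K_i=\Delta_{t_i}-\Delta_{t_i}$. For $i\ge1$, the function $|\langle y_{t_i},\cdot\rangle|$ is at most $1$ on $K_i$ and exceeds $D$ somewhere on $K_{i-1}$.

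In the $N$-dimensional space of symmetric tensors of order $r$, put $\eta_i=y_{t_i}^{\otimes r}$ and
$$A_0=2^{-r}\mathrm{Id},\qquad A_i=(1-1/N)A_{i-1}+\eta_i\eta_i^T/N.$$
By induction, $\langle A_ix^{\otimes r},x^{\otimes r}\rangle\le1$ for $x\in K_i$. The Cauchy–Schwarz inequality and $N\le(2em/r)^r$ give $\eta_i^TA_{i-1}^{-1}\eta_i\ge D^{2r}\ge6N$. Hence
$$\frac{\det A_i}{\det A_{i-1}}=\Big(1-\frac1N\Big)^{N-1}\Big(1-\frac1N+\frac{\eta_i^TA_{i-1}^{-1}\eta_i}{N}\Big)\ge\frac6e>2.$$
All eigenvalues of $A_I$ are at most $(m(1+B)^2)^r$. Therefore $2^I\le(2m(1+B)^2)^{rN}$. □

**Theorem 3.5.** *Assume (A). There is an absolute constant $C$ such that, with $\Theta_m:=\exp(C\sqrt m\,\ln^{3/2}m)$, the following hold.*

*(i) For $0<\varepsilon\le1/2$, Algorithm 2.3 generates simplices of depth at most $\Theta_m\log_2(1/\varepsilon)$. After at most $(1/\varepsilon)^{\Theta_m}$ bisections it returns an $\varepsilon$-solution or detects infeasibility.*

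*(ii) If $\varepsilon=0$ and the algorithm does not terminate, then $\beta_k\nearrow f_*$, and some cluster point of $\{(z^k,p^k)\}$ solves (P).*

*Proof.* (i) Every branch is an extremal chain. Indeed, by Lemma 2.2 we may take $\ell_t=\langle g_i,\cdot-u_i\rangle/\gamma$, or $1$ minus this function if $v_i$ is the replaced vertex. By (A) and $\gamma>\varepsilon$, the excess is at most $1/\varepsilon$. So we must bound $H(1/\varepsilon)$.

Apply Lemma 3.4 with $r=\lceil\sqrt{m\ln m}\,\rceil$. Then $\ln(rN)=O(\sqrt m\,\ln^{3/2}m)$ and $D^2\le36\sqrt{m/\ln m}$.

Next put $k_0=\max\{8\mu,\lceil\sqrt{m/\ln m}\,\rceil\}$. Apply Lemma 3.3(i) to $D,D/2,D/4,\dots$, until the excess is at most $2^{-k_0}$. The logarithm of the product of the factors is
$$O\big((D^2+k_0+\ln m)\ln^2m\big).$$
Then apply Lemma 3.3(ii), starting from $k_0$, until $k\ge2m$. Since $k$ grows geometrically, the logarithm of the product of these factors is
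$$O\big((m/k_0+\ln m)\ln m\big).$$
Both quantities are $O(\sqrt m\,\ln^{3/2}m)$, and $H(2^{-2m})<m^2$. Hence $H(1/\varepsilon)\le\Theta_m\log_2(1/\varepsilon)$. A binary tree of depth $T$ has fewer than $2^T$ inner nodes, which gives the second bound.

(ii) By (i), $\gamma(\Delta^k)\to0$ along a subsequence. By Lemma 2.2, any cluster point of that subsequence is feasible. Since $\beta_k=f(z^k)\le f_*$ and $\beta_k$ is nondecreasing, this point is optimal and $\beta_k\nearrow f_*$. □

## 4. A problem with two bilinear constraints and a large tree

We first construct a tree, and then a problem that forces the algorithm to generate it.

Given a finite list of affine functions, called *tests*, the *test of* a simplex is the first one that is negative somewhere on it. A *test bisection* bisects an edge joining a minimizing and a maximizing vertex of this test. The *width* of a function on a set is its maximum minus its minimum.

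The construction is a binary counter with $n$ levels. A vertex moves halfway toward a vertex of the preceding level. When the latter leaves, the former protrudes slightly, and this allows it to make $K$ further moves. Two of these moves are used to restart the next level.

**The vertices.** Let $n,E\ge1$, $K=2n+3$, and
$$m\ge9+4n(3K+1)=24n^2+40n+9.$$
We name the vertices of $S$ as follows.

- There is one *apex* $o$.
- There are eight *sources*, one for each colour in $\mathbb Z_4$ and each parity.
- On each of the levels $1,\dots,n$ there are four *movers* with distinct colours.
- The other vertices are *posts*. Each mover owns $3K$ posts, numbered modulo $3K$.

We say that $u$ *moves toward* $v$ when $u$ is replaced by $(u+v)/2$. The new vertex keeps the name of the old one.

The process has epochs $r=0,\dots,E-1$. In epoch $r$ we use barycentric coordinates in $S_r=o+2^{-r}(S-o)$, each named after the corresponding vertex of $S$. At the start of the epoch, the apex, sources and posts will be the corresponding vertices of $S_r$. We write $u(A)$ for the weight of $u$ on a set $A$ of coordinates.

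Each mover $u$ carries a set $R$ of coordinates, its *root*, and a set $A$ of posts, its *support*. It also has a distinguished coordinate, its *marker*. Initially $A$ is empty, and both the root and the marker are its own coordinate. Put $\sigma(u)=5\cdot\mathbf 1_R+4\cdot\mathbf 1_A$.

**The operations.** Each vector $g$ below contributes the test $\langle g,p\rangle+4$.

*Step.* In its $c$-th step, a mover $u$ moves toward its post $\pi$ of number $c$, with $g=4\cdot\mathbf 1_\pi-\sigma(u)$. Then $\pi$ joins the support and becomes the marker.

*Release.* A source $u$ moves toward $o$, with $g=4\cdot\mathbf 1_o-5\cdot\mathbf 1_u$.

*Charge.* A mover $u$ of colour $i$ on level $j$ moves toward the mover $v$ of colour $i+2$ on level $j-1$, with $g=\sigma(v)-\sigma(u)$. Then $u$ takes the colour and the root of $v$. Its support becomes that of $v$ together with the posts of its own last $K-1$ steps. If $j=1$, then $v$ is the source of colour $i+2$ and parity $r$, with root $\{v\}$, empty support, and $\sigma(v):=4\cdot\mathbf 1_v$.

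*Fork.* Let $a,b$ be the movers of colours $0,1$ on level $n$, and let $\pi$ be the next post of $a$. The fork contributes the tests of
$$g^1=\sigma(b)-\sigma(a)+(4+4^{-n-2})\mathbf 1_\pi,\qquad g^2=4\cdot\mathbf 1_\pi-\sigma(b).$$
It has two outcomes. One of $a,b$ moves toward the other, and then the other moves toward $\pi$. In either case, the midpoint of the old $a$ and $b$ is named $b$, and keeps the marker of $b$. The other new vertex is named $a$. Both receive the union of the two roots and the union of the two supports. The move toward $\pi$ is recorded as a step of $a$. Finally $b$ makes a step.

*Contraction.* All posts and movers move toward $o$, in any order. This contributes the single test $p_o-1/2$.

**The schedule.** The procedure Round($j$) has four stages, each performed in a fixed order.

1. Charge the four movers of level $j$.
2. If $j=1$, release the four sources just used. Otherwise let each mover of level $j-1$ make one step.
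3. If $j<n$, perform Round($j+1$) twice. If $j=n$, let each mover of level $n$ make one step; then perform a fork, and let the other two movers make a second step.
4. Let each mover of level $j$ make $K-2$ steps.

At the very beginning, each mover makes $K$ steps. Epoch $r$ then consists of the release of the four sources of parity $r+1$, Round(1), and a contraction.

During an epoch every vertex is halved toward $o$ exactly once. In the coordinates of $S_{r+1}$, the sources and posts are therefore back at their vertices, and the movers are unchanged by the contraction. Each mover makes exactly $K$ steps between charges. There are $F:=2^{n-1}E$ forks. The list of tests does not depend on their outcomes.

**Lemma 4.1.** *Just before each step, release, charge or fork, the following hold.*

*(i) Every mover $u$ has weight $0$ on $o$ and weight at least $1/4$ on its marker. Moreover $u(R)>0$, and the weight of $u$ outside $R\cup A$ is at most $u(R)/12$. A mover entering a fork has $u(R)\ge4^{-n}$.*

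*(ii) If a mover takes part in the operation, its set $R\cup A$ contains no marker of another mover and no unreleased source. It does not contain the mover's own next post.*

*(iii) In a charge or a fork, the sets $R\cup A$ of the two participants are disjoint.*

*Proof.* (i) Apart from the contraction, movers move only toward posts, movers and unreleased sources. So their weight on $o$ is $0$. A step gives weight at least $1/2$ to the marker, and this is halved at most once before the next step.

Consider the ratio of the weight outside $R\cup A$ to the weight on $R$. It is initially $0$. A step does not increase it. After a fork it is at most the larger of the two previous ratios.

A mover on level $j$ that has made at most one step since its charge has root weight at least $4^{-j}$, by induction on $j$. This applies to every target of a charge, with sources as level $0$, and to movers entering a fork.

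Just before a charge, the last $K-1$ moves of the mover were steps. So its weight outside the corresponding posts is at most $2^{1-K}$. After a charge on level $j$, its ratio is thus at most that of the target plus $2^{1-K}4^{j-1}$. All ratios are therefore at most $2^{1-K}4^n/3=1/12$.

(ii) A *period* of a mover lasts from one charge to the next. Suppose that the period begins after $c$ steps. Then the mover's own posts in its support have the numbers $c-K+2,\dots,c'$, where $c'\le c+K$ is its current step count. Before the first charge they are $1,\dots,c'$. In both cases they exclude its next post.

A mover passes its own posts to others only as the target of a charge or on entering a fork, and then $c'\le c+1$. Call the set passed on a *segment*, and give it the colour that its owner has in that period. Every support consists of the mover's own posts and of segments of other movers.

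When a mover is charged on level $j$, all segments that it receives belong to the current periods of their owners. This follows by induction, since Round($j$) is called inside Round($j-1$). Every Round($i$) with $i<j$ contains a Round($j$). Hence, up to the next charge of the holder, each owner is charged at most once. The same is true for a segment received from the partner in a fork.

Moreover, an owner steps beyond a segment before the holder next takes part in an operation. It does so in stage 2, or within the fork.

So, when the holder takes part, a segment $c-K+2,\dots,c'$ has an owner whose marker has a number in $[c'+1,c+2K]$. This number differs from those of the segment by at least $1$ and less than $3K$. The marker is therefore not in the segment.

Finally, a root consists of the mover's own coordinate or of sources. Sources used in the preceding epoch are released at the start of the present one. Those used in the present epoch are released in stage 2 of Round(1). In both cases this happens before the holder next takes part.

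(iii) The segments held by a mover and the sources in its root have its colour, except that after a fork both colours $0$ and $1$ occur. On entering a fork, the two participants have only colour $0$ and only colour $1$, respectively. In a charge, the target has only colour $i+2$, which does not occur for the moving vertex. So the roots are disjoint.

Regard the own posts of the target, or of either participant in a fork, as a segment. Two segments of different colours have different owners, or come from different periods of one owner. In the latter case the periods are consecutive, as shown in (ii). The segments then lie in $[c-K+2,c+1]$ and $[c+2,c+K+1]$, which are disjoint modulo $3K$. Lastly, the own posts of a mover being charged lie on level $j$, while the support of its target lies on smaller levels. □

Call a simplex *marked* if the schedule bisects it, for some outcomes of the forks and some orders of the contractions. There are finitely many marked simplices.

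**Proposition 4.2.** *Every marked simplex has a test, whose width on it is at least $2^{-E}$ times its width on $S$. Suppose that, starting from $S$, every marked simplex that arises undergoes a test bisection. Then at least $2^F$ bisections are made, and depth at least $F$ is reached.*

*Proof.* We show that the test bisections are exactly the scheduled ones, and that each operation leaves its tests nonnegative. The tests then stay nonnegative, because the simplices are nested.

Consider a step, release or charge, in which $u$ moves toward $v$. By Lemma 4.1, all entries of $g$ lie in $[-5,5]$. If $u$ is a mover, then $g=-5$ on its root and $g=-4$ on its support. Writing $u_{\rm out}$ for the remaining weight, we get

$$\langle g,u\rangle\le-4-u(R)+9u_{\rm out}\le-4-u(R)/4<-4.\tag{4.1}$$

If $u$ is a source, $\langle g,u\rangle=-5$. Symmetrically, $\langle g,v\rangle\ge4+v(R)/4$ if $v$ is a mover, and $\langle g,v\rangle=4$ otherwise. The remaining vertices have the following values.

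- Another mover has weight at least $1/4$ on its marker, where $g=0$. Its value lies in $[-15/4,15/4]$.
- A released source has value in $[-5/2,5/2]$.
- The apex, a post or an unreleased source has value $-4$, $0$ or $4$. The value $4$ occurs only if $v$ is a mover.

Thus $u$ is the only vertex at which the test is negative, and $v$ is the only maximizer. Their midpoint has value in $[-1/2,1/2]$, so the test is nonnegative after the move.

In a fork, the same estimates apply to $g^1$, and $\langle g^1,b\rangle\ge4+4^{-n-1}>\langle g^1,\pi\rangle$. So the edge $[a,b]$ is bisected. We follow both halves.

If $a$ is replaced, the first test becomes nonnegative. The midpoint has weight at least $1/4$ on the old marker of $a$, where $g^2=0$. So the second test is negative only at $b$, and its only maximizer is $\pi$. It moves $b$ toward $\pi$.

If $b$ is replaced, the first test is still negative only at $a$, and its only maximizer is now $\pi$. It moves $a$ toward $\pi$. Both new vertices have weight at least $1/4$ on the old marker of $a$, so the second test is already nonnegative.

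These are the two outcomes of the fork.

In a contraction, the minimizers of $p_o-1/2$ are the posts and movers that have not yet moved, and the maximizer is $o$. We follow the half containing $o$.

In all cases the width of the test on the simplex is at least $4/5$ of its width on $S_r$. Its width on $S$ is $2^r\le2^{E-1}$ times its width on $S_r$. This proves the first assertion.

Every scheduled branch passes through $F$ forks, and both halves are marked at each fork. This proves the second assertion. □

**Theorem 4.3.** *Let $m\ge96$, $0<\varepsilon\le1/4$ and $\theta_m:=2^{\sqrt{m/24}-5}$. There is a feasible problem (P) satisfying (A), with $Z$ a polytope, $f$ linear, and the two constraints*

$$\langle p,y\rangle\le0,\qquad\langle p,y\rangle-x\ge0,\tag{4.2}$$

*on which every run of Algorithm 2.3 makes at least $(1/\varepsilon)^{\theta_m}$ bisections and reaches depth at least $\theta_m\log_2(1/\varepsilon)$. The same holds for Algorithm 3.5 of [9] applied to the constraints (4.2), whichever optimal pairs it selects.*

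*Proof.* Take $n=\lfloor\sqrt{m/24}\rfloor-1$ and $E=\lfloor\log_2(1/\varepsilon)\rfloor-1$. Then $m\ge24(n+1)^2$, $2^{-E}\ge2\varepsilon$ and $F\ge\theta_m\log_2(1/\varepsilon)$. Scale every test to have width $1$ on $S$.

For each marked $\Delta$ with test $\psi$, write the function $\psi-\min_\Delta\psi$ on $S$ as $\langle p,y^\Delta\rangle$. List these vectors as $y^1,\dots,y^J$, in the order of the tests and, for the same test, by increasing $\min_\Delta\psi$. Simplices with the same test and the same minimum share one entry. Put $y^{J+1}=0$. Then $|\langle p,y^i\rangle|\le1$ on $S$ for all $i$.

If $y^j$ is the entry of a marked $\Delta$, then

$$\min_\Delta\langle\cdot,y^j\rangle=0,\qquad \omega:=\max_\Delta\langle\cdot,y^j\rangle\in[2\varepsilon,1],\qquad\min_\Delta\langle\cdot,y^i\rangle>0\quad(i<j).$$

By finiteness, the last minima are all at least some $\kappa>0$. Put $\Gamma=4+2/\kappa$. The problem is to minimize $\sum_{i=1}^{J+1}\Gamma^i\lambda_i-x$ subject to $p\in S$, (4.2), and

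$$\lambda\ge0,\qquad\sum_i\lambda_i=1,\qquad y=\sum_i\lambda_iy^i,\qquad2\varepsilon(1-\lambda_{J+1})\le x\le1.$$

Assumption (A) holds. Feasibility forces $x=0$ and $\lambda_{J+1}=1$, so $f_*=\Gamma^{J+1}$.

Consider the relaxation on a marked $\Delta$ with entry $y^j$. The choice $\lambda_j=1$, $x=\omega$ is admissible and has value $\Gamma^j-\omega$. Take any admissible choice, with vertices $u,v$, and put $\lambda^-=\sum_{i<j}\lambda_i$ and $\lambda^+=\sum_{i>j}\lambda_i$. Then
$$0\ge\langle u,y\rangle\ge\kappa\lambda^--\lambda^+,\qquad x\le\langle v,y\rangle\le\omega+\lambda^-+\lambda^+.$$
Its value therefore exceeds $\Gamma^j-\omega$ by at least
$$\Gamma^j\big((\Gamma-1)\lambda^+-\lambda^-\big)-\lambda^--\lambda^+\ \ge\ \Gamma^j\lambda^+(\Gamma-2-2/\kappa)=2\Gamma^j\lambda^+.$$
So every optimal solution has $\lambda^+=\lambda^-=0$, $y=y^j$ and $x=\omega$. By (4.2), $u$ then minimizes and $v$ maximizes the test of $\Delta$. Both algorithms thus perform a test bisection of $\Delta$, and $\beta(\Delta)\le\Gamma^J$.

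It remains to show that neither algorithm stops while a marked simplex is waiting. On any simplex, $\gamma\ge\langle v-u,y\rangle\ge x$. So $\gamma\le\varepsilon$ implies $\lambda_{J+1}\ge1/2$, and hence $\beta\ge\Gamma^{J+1}/2-1>\Gamma^J$. Algorithm 2.3 selects no such simplex before a waiting marked one.

The algorithm of [9] deletes simplices, and stops, by comparing lower bounds with the value of a feasible point. This cannot remove a marked simplex, whose bound is less than $f_*-1$. Proposition 4.2 completes the proof. □

**Corollary 4.4.** *Let $W(m,\varepsilon)$ be the largest number of bisections made by Algorithm 2.3 on problems (P) satisfying (A). Then, as $m\to\infty$, uniformly in $0<\varepsilon\le1/4$,*
$$W(m,\varepsilon)=(1/\varepsilon)^{\exp(m^{1/2+o(1)})}.$$
*The largest depth is $\exp(m^{1/2+o(1)})\log_2(1/\varepsilon)$.*

*Proof.* Combine Theorems 3.5 and 4.3. □

**Remark 4.5.** (i) Kearfott [5] proved that $t$ successive longest-edge bisections reduce the diameter to at most $(\sqrt3/2)^{\lfloor t/(m-1)\rfloor}$ times its initial value. By (A), $\gamma(\Delta)\le\sqrt m\operatorname{diam}\Delta$. With the same bounds and stopping test, longest-edge bisection thus needs depth $O(m\log(m/\varepsilon))$ and only $(m/\varepsilon)^{O(m)}$ bisections.

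(ii) The problem in Theorem 4.3 depends on $\varepsilon$. Projecting out $\lambda$ leaves $m+2$ convex variables, but the data are very large. The theorem counts bisections and makes no claim in terms of bit size.

(iii) In (4.2) the variable $x$ enters only one constraint, like a cost borne by the producer. In (ECP) the same term $\langle c,x\rangle$ enters both. The upper bound applies to (ECP) whenever $Z$ is compact, $f$ is continuous and (A) holds. The lower bound is not claimed for that special form.

## 5. Conclusion

The adaptive bisection of the decoupling algorithm can fail when the optimal pair of vertices is arbitrary. With an extremal pair, and under the normalization (A), it converges linearly along every branch for any number of convex-concave constraints. The price of adaptivity lies in the dimension. The exponent of $1/\varepsilon$ in the worst-case number of bisections is $\exp(m^{1/2+o(1)})$, already for two bilinear constraints, whereas it is $O(m)$ for longest-edge bisection. We do not know whether the factor $\ln^{3/2}m$ in Theorem 3.5 can be removed.
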